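# Hedging Without a Tree: Nearly Tight Conditional Lower Bounds for Stochastic Shortest Paths in Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-stage shortest path problem with $m$ scenarios, each with its own edge costs. Ravi and Sinha gave a polylogarithmic approximation when the first-stage edges must form a tree. Without that requirement, solving the scenarios separately gives ratio $m$. We show that this is nearly optimal even on series-parallel graphs with a known source and sink: under the Exponential Time Hypothesis (ETH), no deterministic polynomial-time algorithm has ratio $m^{1-\epsilon}$, for any fixed $\epsilon>0$.

We also determine the trade-off between time and ratio on these graphs, up to an arbitrarily small loss in the exponent. For fixed $0<\theta<1$, ratio $\lceil m^{1-\theta}\rceil$ is achievable in time $2^{O(m^\theta)}$ times a polynomial. Under the randomized ETH, ratio $m^{1-\theta-\epsilon}$ is not.

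## 1. Introduction

A planner who reserves transport capacity in advance hopes that the same links will be useful in many possible futures. The simplest plan makes no attempt at this: it finds a good route for each future and reserves whatever any of those routes needs. An approximation algorithm improves on this plan to the extent that it finds links the futures can share.

Ravi and Sinha [10] showed that such sharing can be found, within a polylogarithmic factor, when the reserved links must form a tree containing the source. They also observed that the best reservation may be disconnected when prices depend on the scenario. In arbitrary graphs, disconnected reservations are hard to optimize, because different scenarios can join the reserved links in unrelated orders [8].

Series-parallel graphs do not have this difficulty. Any two routes visit their common edges in the same order, and dynamic programming handles any fixed number of scenarios exactly. One might therefore expect a good approximation for many scenarios. This paper shows that, under the ETH, even these graphs permit no polynomial-factor improvement on the simplest plan.

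## 2. Background

### 2.1. Two-stage model

An instance of *stochastic metric shortest paths* (SMSP) [10] has an undirected graph $G=(V,E)$, a source $s$, first-stage costs $c^0_e\ge 0$, and $m$ scenarios. Scenario $k$ has probability $p_k$, sink $t_k$ and costs $c^k_e\ge0$. A solution consists of a first-stage set $E'\subseteq E$ and an $s$–$t_k$ path $P_k$ for each $k$. Its cost is

$$\sum_{e\in E'}c^0_e+\sum_{k=1}^m p_k\sum_{e\in P_k\setminus E'}c^k_e .$$

We write $OPT$ for the minimum cost and $n$ for the number of edges. Replacing each edge cost by the distance between its endpoints, under the same cost vector, does not change $OPT$. We therefore do not impose the triangle inequality. In *Tree-SMSP*, the set $E'$ must be a tree containing $s$.

### 2.2. Complexity assumptions

Let $\nu$ denote the size of a 3SAT formula, counting variables and clauses. The ETH, together with the sparsification lemma [6], excludes deterministic algorithms for 3SAT with running time $2^{o(\nu)}$. The *randomized ETH* also excludes bounded-error randomized algorithms with this running time. Throughout, $\log$ has base 2 and $[j]=\{1,\dots,j\}$.

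### 2.3. Literature review

Ravi and Sinha [10] obtained an $O(\log^2 n\log m)$-approximation for Tree-SMSP and showed that this problem contains group Steiner tree. Goerigk, Kasperski and Zieliński [5] studied the complexity of directed two-stage shortest paths without the tree requirement, under several risk measures.

The closest lower bound is that of Khodaverdian, Weitz, Wu and Yosef [8] for temporal Steiner networks. Their reduction, read as an SMSP instance, makes ratio $m-\epsilon$ NP-hard in general graphs for every fixed $m\ge2$. Unless P = NP, no hardness result for fixed $m$ can hold on series-parallel graphs (Theorem 1). For these graphs we know of no published bound beyond the logarithmic one inherited from set cover.

Several of our ingredients come from earlier work.

- Recursive series-parallel constructions were used for min-max shortest paths by Kasperski and Zieliński [7], and for vector costs by Carlson, Makarychev and Mosenzon [1].
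- Chalermsook, Laekhanukit and Nanongkai [2] used a nearly linear size probabilistically checkable proof (PCP) with few free bits [9, 11] to prove time–approximation trade-offs. They also used it in a reduction of subexponential size. We follow both ideas.
- Amplification by sparse families of tuples of tests, and covering by a few consistent classes, come from the hardness of clique and coloring [3, 12].

The new ingredient is the graph of Section 4 and its analysis. It forces the scenarios apart while nesting far fewer choices than the formula has variables.

### 2.4. Our results

Figure 1 lists the bounds. In it, SP-SMSP is the series-parallel case defined in Section 3, and $\epsilon>0$ and $0<\theta<1$ are constants. The lower bounds show that the tree requirement cannot be removed from the guarantee of [10], even at treewidth two, unless the ETH fails.

| Problem | Time | Ratio achieved | Ratio excluded | Assumption |
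|---|---|---|---|---|
| SMSP, fixed $m\ge2$ | polynomial | $m$ | $m-\epsilon$ [8] | P ≠ NP |
| SP-SMSP | polynomial, deterministic | $m$ | $m^{1-\epsilon}$ (Theorem 3) | ETH |
| SP-SMSP | $2^{O(m^\theta)}\cdot$ polynomial | $\lceil m^{1-\theta}\rceil$ (Theorem 1) | $m^{1-\theta-\epsilon}$ (Theorem 4) | randomized ETH |
| SP-SMSP, $2^{\log^{1-\epsilon}n}\le m\le n$ | polynomial | $m$ | $m^{1-\epsilon}$ (Theorem 5) | randomized ETH |

**Fig. 1.** Upper and lower bounds

## 3. Shortest paths in series-parallel graphs

**Problem definition.** A two-terminal series-parallel graph is a single edge, or is obtained from two such graphs by one of two compositions. Series composition identifies the sink of the first graph with the source of the second. Parallel composition identifies the two sources and also the two sinks. *SP-SMSP* is SMSP on such a graph with terminals $s,t$, where $t_k=t$ for every $k$.

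**Approximation algorithm.** The following routine dynamic program is the algorithm that our lower bounds match.

**Theorem 1.** *For every integer $1\le g\le m$, SP-SMSP has a $\lceil m/g\rceil$-approximation that runs in time $3^g$ times a polynomial in the input length.*

*Proof.* For a graph $H$ in the decomposition of $G$ and a set $S$ of scenarios, let

$$F_H(S)=\min_{(P_k)_{k\in S}}\ \sum_{e\in H}\min\Big\{c_e^0,\sum_{k\in S:\,e\in P_k}p_kc_e^k\Big\},$$

where the $P_k$ are simple paths between the terminals of $H$. Then $OPT=F_G([m])$, and $F_G$ is monotone and subadditive.

For a single edge the value is explicit. In a series composition, $F_H(S)=F_{H'}(S)+F_{H''}(S)$. In a parallel composition,

$$F_H(S)=\min_{S'\subseteq S}\big(F_{H'}(S')+F_{H''}(S\setminus S')\big).$$

Thus $g$ scenarios can be solved exactly with $O(3^g)$ operations per composition. Divide the scenarios into $\lceil m/g\rceil$ groups of size at most $g$, solve each group, and combine the solutions. Each group costs at most $OPT$. ∎

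## 4. Separating the scenarios

### 4.1. Definition

A *demand system* has $m\ge2$ scenarios, $K$ *branches* and $N$ *slots*. Slot $i$ names a Boolean variable $x(i)$, and several slots may name the same variable. For each scenario $k$ and branch $\kappa$, either $k$ is *barred* from $\kappa$, or it *demands* a partial assignment $D(k,\kappa)$ there. We use two properties.

- The system is *coverable* if there is one total assignment $y$ such that every scenario has a demand, in some branch, that agrees with $y$.
- The system is *$(L,\beta,\gamma)$-splitting* if the following holds for every branch $\kappa$ and every set $S$ of at least $2L$ scenarios not barred from $\kappa$. There are at least $\beta N$ slots $i$ such that each of $x(i)=0$ and $x(i)=1$ is demanded in $\kappa$ by at least $\gamma|S|$ members of $S$.

Here $L\ge1$ and $0<\beta,\gamma\le1$.

### 4.2. Construction

Let $H_0$ be a single edge, called a *paid edge*. The graph $H_\ell$ consists of $N$ blocks in series, one per slot. Block $i$ has two parallel sides, indexed by $b\in\{0,1\}$. Side $b$ is a *gate* edge labeled $(i,b)$, followed by a new copy of $H_{\ell-1}$.

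For a depth $T\ge1$, let $G$ be the parallel composition of $K$ copies of $H_T$, one per branch. This is a simple series-parallel graph with

$$2^T\le n\le K(4N)^T. \tag{1}$$

A gate $(i,b)$ in branch $\kappa$ is *closed* for scenario $k$ if $k$ is barred from $\kappa$ or demands $x(i)=1-b$ there. Otherwise it is *open*. Each scenario has probability $1/m$, and the costs are as follows.

- A paid edge costs $N^{-T}$ in the first stage.
- A gate costs $0$ in each scenario for which it is open.
- Every other first-stage or second-stage cost is $m^2$.

A simple $s$–$t$ path stays in one branch. Whenever it enters a copy of $H_\ell$ with $\ell\ge1$, it crosses all $N$ blocks of that copy and uses one side of each. It therefore contains exactly $N^T$ paid edges.

**Lemma 1.** *If the demand system is coverable, then $OPT\le K$.*

*Proof.* In every branch, take the path that always uses side $y(x(i))$ of block $i$, and buy its paid edges. This costs $1$ per branch. Every scenario has a branch in which all gates of this path are open for it. ∎

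### 4.3. Analysis

Scenarios that take different sides of a block share no edge inside that block. A splitting slot may detach only a $\gamma$ fraction of a group, so breaking up the group would seem to need depth about $1/\gamma$. That depth would make the reduction too large. However, the detached groups split as well. A concave potential accounts for all these splits together and shows that depth about $\gamma^{-\alpha}$ yields about $m^\alpha/L$ groups.

**Lemma 2.** *Suppose the demand system is $(L,\beta,\gamma)$-splitting. Let $0<\alpha<1$, and suppose that $\gamma^{1-\alpha}\le\frac12$ and $T\ge 16\ln m/(\beta\gamma^\alpha)$. Then $OPT\ge m^\alpha/(8L)$.*

*Proof.* A solution that pays a price of $m^2$ in either stage costs at least $m$. We may therefore assume that each $P_k$ is a simple path that uses only open gates and paid edges bought in the first stage.

Choose slots $i_1,\dots,i_T$ independently and uniformly. They determine a *trace* $(\kappa,b_1,\dots,b_T)$ for each scenario $k$. Here $\kappa$ is the branch of $P_k$, and $b_1$ is the side it uses in block $i_1$ of that branch. Next, $b_2$ is the side it uses in block $i_2$ of the copy of $H_{T-1}$ on that side, and so on.

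Let $\Pi_\ell$ be the partition of the scenarios according to $(\kappa,b_1,\dots,b_\ell)$. It depends only on $i_1,\dots,i_\ell$, and each of its classes has at most two parts in $\Pi_{\ell+1}$. Paid edges correspond bijectively to sequences $(\kappa,i_1,b_1,\dots,i_T,b_T)$. For given $i_1,\dots,i_T$, the paths use exactly $|\Pi_T|$ of the corresponding edges. Hence

$$\text{cost}\ \ge\ \mathbb E\,|\Pi_T|. \tag{2}$$

Put $Z_\ell=\sum_{S\in\Pi_\ell}|S|^\alpha$. Since $z^\alpha$ is increasing and subadditive,

$$m^\alpha\le Z_\ell\le m\qquad\text{and}\qquad Z_\ell\le Z_{\ell+1}\le2Z_\ell .$$

Let $M=m^\alpha/(4L)$. Fix $\ell<T$, and condition on values of $i_1,\dots,i_\ell$ for which $|\Pi_\ell|\le M$. The classes of size less than $2L$ contribute at most $2LM=m^\alpha/2\le Z_\ell/2$ to $Z_\ell$. The remaining classes, which we call *large*, contribute at least $Z_\ell/2$.

The members of a large class $S$ use the same branch, and none is barred from it. With probability at least $\beta$, slot $i_{\ell+1}$ forces at least $\gamma|S|$ of them to each side. In that event the two parts have sizes $z|S|$ and $(1-z)|S|$ with $\gamma\le z\le1-\gamma$, however the other members are routed. By concavity,

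$$z^\alpha+(1-z)^\alpha-1\ \ge\ \gamma^\alpha+(1-\gamma)^\alpha-1\ \ge\ \gamma^\alpha-\gamma\ \ge\ \gamma^\alpha/2 .$$

No split decreases the potential. Summing over the large classes, the conditional expectation of $Z_{\ell+1}/Z_\ell-1$ is at least $\beta\gamma^\alpha/4$. This quantity lies in $[0,1]$, where $\ln(1+z)\ge z/2$. So the conditional expectation of $\ln(Z_{\ell+1}/Z_\ell)$ is at least $\beta\gamma^\alpha/8$.

For every other history this logarithm is nonnegative. Since $|\Pi_\ell|\le|\Pi_T|$, we obtain

$$\ln m\ \ge\ \mathbb E\ln\frac{Z_T}{Z_0}\ \ge\ \frac{\beta\gamma^\alpha}{8}\sum_{\ell=0}^{T-1}\Pr\big[|\Pi_\ell|\le M\big]\ \ge\ 2\ln m\cdot\Pr\big[|\Pi_T|\le M\big].$$

Thus $|\Pi_T|>M$ with probability at least $\frac12$. By (2), the cost is at least $M/2$. ∎

## 5. Demand systems from formulas

### 5.1. Tests

We use the PCP that Moshkovitz and Raz [9] obtained by combining their construction with the test of Samorodnitsky and Trevisan [11]; see also [2, Theorem 4.2].

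**Theorem 2** ([9, 11]). *Fix a sufficiently large integer $r$, and put $u=r^2+2r$ and $\sigma=2^{1-r^2}$. A 3SAT formula $\varphi$ of size $\nu$ can be converted in polynomial time into a list of $R\le\nu^{1+o(1)}$ tests on Boolean variables, with the following properties.*

1. *Each test makes $u$ queries and accepts at most $4^r$ answer patterns.*
2. *If $\varphi$ is satisfiable, some assignment $y^*$ passes a $1-o(1)$ fraction of the tests.*
3. *If $\varphi$ is unsatisfiable, every assignment passes at most $\sigma R$ tests.*

By repeating the list, we may assume that $R\ge\nu$ and that $R$ is a power of $4$. A test is identified by its position in the list. We create one slot for each query of each test, so $N=uR$ and different tests own disjoint sets of slots. All asymptotics below are for $\nu\to\infty$ with $r$ fixed.

### 5.2. Schedules

A *schedule* gives a tuple $\tau(k,w)$ of $q$ tests for each scenario $k\in[m]$ and each index $w\in[J]$.

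- It *hits* a set $A^*$ of tests if every $k$ has an index $w$ for which all entries of $\tau(k,w)$ lie in $A^*$.
- It is *$(L,h)$-spread* if the following holds for every $w$ and every set $A$ of at most $2\sigma R$ tests. With fewer than $L$ exceptional scenarios $k$, the tuple $\tau(k,w)$ contains at least $h$ distinct tests outside $A$.

A schedule defines a demand system. The branches are the pairs $\kappa=(w,v)$ with $v\in[4^r]^q$, so $K=J\,4^{rq}$. For each $j\in[q]$, scenario $k$ demands in branch $(w,v)$ that the $j$th test of $\tau(k,w)$ receive its $v_j$th accepted pattern. If one of these patterns does not exist, or if they give some variable both values, then $k$ is barred from the branch.

**Lemma 3.** *(i) If the schedule hits the set of tests passed by some assignment, the demand system is coverable.*

*(ii) If $\varphi$ is unsatisfiable and the schedule is $(L,h)$-spread, the demand system is $(L,\beta,\gamma)$-splitting with $\beta=\sigma/u$ and $\gamma=h/(2N)$.*

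*Proof.* For (i), give each scenario an index $w$ whose tests are all passed, and let $v$ list the patterns that the assignment gives them.

For (ii), fix a branch $(w,v)$ and a set $S$ of at least $2L$ scenarios not barred from it. Let $y$ give each variable the value demanded by more members of $S$, breaking ties arbitrarily. Call slot $i$ *contested* if at least $\gamma|S|$ members demand the value $1-y(x(i))$ for $x(i)$. At least as many then demand $y(x(i))$. It therefore suffices to find $\beta N=\sigma R$ contested slots.

Suppose there are fewer. Let $A$ consist of the tests that $y$ passes and the tests that own a contested slot. Then $|A|\le2\sigma R$. More than $|S|-L\ge|S|/2$ members $k$ of $S$ have $h$ distinct tests outside $A$ in $\tau(k,w)$.

Each such test accepts the demand of $k$ and rejects $y$. It therefore owns a slot at which the two disagree, and this slot is uncontested. So there are more than $h|S|/2$ pairs $(k,i)$ in which $i$ is uncontested and $k\in S$ demands $1-y(x(i))$ for $x(i)$. But each uncontested slot lies in fewer than $\gamma|S|$ such pairs, which gives at most $N\gamma|S|=h|S|/2$ pairs in total. This is a contradiction. ∎

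### 5.3. An explicit schedule

We need two published constructions.

*Strong dispersers* (Zuckerman [12]). For every $0<\eta<1$ there is a constant $C_1$ such that the following holds for every fixed $0<\rho<\frac12$, with some constant $c_1>0$. For every sufficiently large power of two $m$, there is a map $\Delta:[m]\times[q]\to[R']$, computable in time polynomial in $m$, such that:

- $R'\ge m^{c_1}$ is a power of two, and $q\le C_1\log m/\log(1/\rho)$;
- every $X\subseteq[m]$ with $|X|\ge m^\eta$ satisfies $|\{(\Delta(k,j),j):k\in X,\ j\in[q]\}|\ge\rho R'q$.

*Expanders* (Gabber and Galil [4]). For every perfect square $R$, one can construct in time polynomial in $R$ a digraph on $R$ vertices with out-degree at most $5$, loops allowed. In it, every set of at least $R/2$ vertices has at least $0.51R$ out-neighbors.

**Lemma 4.** *For every $0<\eta<1$ there are integers $r$ and $C$ with the following property. For large $\nu$ and $m=R^C$, one can construct in deterministic polynomial time an $(m^\eta,1)$-spread schedule with $K\le m^\eta$ that hits every set of at least $0.99R$ tests.*

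*Proof.* Choose $r$ so large that $C_1(2r+3)/(r^2-3)\le\eta/2$. Put $\rho=4\sigma=2^{3-r^2}$, and choose an integer $C\ge\max\{2/\eta,1/c_1\}$. Then $R$ divides $R'$.

Identify both the tests and the expander's vertices with the residues modulo $R$. Let $w=(w_1,\dots,w_q)$ range over the walks in the expander, and set

$$\tau(k,w)_j=\Delta(k,j)+w_j \pmod R .$$

Then $K\le R\,(5\cdot4^r)^q\le R\,2^{(2r+3)q}\le m^\eta$.

To check the spread, fix $w$ and a set $A$ of at most $2\sigma R$ tests. Let $X$ be the set of scenarios whose tuple $\tau(k,w)$ lies entirely in $A$. If $|X|\ge m^\eta$, then for some $j$ the values $\Delta(k,j)$ with $k\in X$ number at least $\rho R'$. They occupy at least $\rho R$ residues modulo $R$. Their translates by $w_j$ all lie in $A$, so $|A|\ge4\sigma R$, a contradiction.

To check hitting, fix $k$ and a set $A^*$ with $|A^*|\ge0.99R$. Let $W_j$ be the set of endpoints of walks $(w_1,\dots,w_j)$ that put the first $j$ entries of the tuple in $A^*$. We have $|W_1|\ge0.99R$. If $|W_j|\ge R/2$, then $W_j$ has at least $0.51R$ out-neighbors. At most $0.01R$ of them put the next entry outside $A^*$, so $|W_{j+1}|\ge R/2$. Hence $W_q$ is nonempty. ∎

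### 5.4. A random schedule

A random schedule gives better values of $L$ and $h$, which the sharper bounds require.

**Lemma 5.** *Fix $\eta>0$ and a sufficiently large $r$. Let $q$ be even, with $q\to\infty$ and $q=o(R)$. Put $m=2^{(r^2-5)q/2}$ and $J=4^q$, and choose all entries of the schedule independently and uniformly. Then $K\le m^\eta$. For any fixed set $A^*$ of at least $R/2$ tests, with probability $1-o(1)$ the schedule is $(R,q/2)$-spread and hits $A^*$.*

*Proof.* We have $K=4^{(r+1)q}\le m^\eta$ once $4(r+1)/(r^2-5)\le\eta$.

Fix $w$ and a set $A$ with $|A|\le2\sigma R$. Call an entry of a tuple *stale* if it lies in $A$ or repeats an earlier entry. Given the earlier entries, this has probability at most $2\sigma+q/R\le4\sigma$. A tuple with fewer than $q/2$ distinct tests outside $A$ has at least $q/2$ stale entries. The probability of this is at most $2^q(4\sigma)^{q/2}=1/m$.

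The probability of $R$ or more exceptional scenarios is thus at most $\binom mR m^{-R}\le1/R!$. A union bound over $w$ and $A$ gives failure probability at most $4^q2^R/R!=o(1)$.

Finally, each tuple lies in $A^*$ with probability at least $2^{-q}$. The schedule fails to hit $A^*$ with probability at most $m(1-2^{-q})^{4^q}\le m\exp(-2^q)=o(1)$. ∎

## 6. Hardness

**The reduction.** Fix $0<\alpha<1$, and take an $(L,h)$-spread schedule with $h=o(R)$. Define $\beta$ and $\gamma$ as in Lemma 3, and build the graph of Section 4 with

$$T=\big\lceil16\ln m/(\beta\gamma^\alpha)\big\rceil .$$

For large $\nu$ we have $\gamma^{1-\alpha}\le\frac12$. Suppose that, when $\varphi$ is satisfiable, the schedule hits the set of tests passed by $y^*$. Lemmas 1–3 then give

$$\varphi\text{ satisfiable}\ \Rightarrow\ OPT\le K,\qquad \varphi\text{ unsatisfiable}\ \Rightarrow\ OPT\ge\frac{m^\alpha}{8L}. \tag{3}$$

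An algorithm with ratio less than $m^\alpha/(8LK)$, which we call the *gap*, therefore decides satisfiability. By (1),

$$\log m\ \le\ T\ \le\ \log n\ \le\ \log K+O\big((R/h)^\alpha\log m\log R\big). \tag{4}$$

All costs have $O(\log n)$ bits. Given the schedule, the instance can be written down in time polynomial in $n$ and $\nu$.

**Theorem 3.** *Fix $0<a<1$.*

*(i) If SP-SMSP has a deterministic polynomial-time $O(m^a)$-approximation, then for every $\epsilon>0$, 3SAT can be decided in deterministic time $2^{O(\nu^{a+\epsilon})}$.*

*(ii) Under the ETH, SP-SMSP has no deterministic $O(m^a)$-approximation that runs in polynomial time. It also has none that runs in time $2^{O(\log^c n)}$ times a polynomial, for any fixed $1\le c<1/a$.*

*Proof.* Choose $\alpha\in(a,1)$ and apply Lemma 4 with $\eta=(\alpha-a)/3$. For large $\nu$, the assignment $y^*$ passes at least $0.99R$ tests, so (3) holds. The gap is at least $m^{\alpha-2\eta}/8=m^{a+\eta}/8$, which eventually exceeds any $O(m^a)$ ratio.

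Since $m=R^C$ and $h=1$, inequality (4) gives $\log n\le\nu^{\alpha+o(1)}$. For (i), take $\alpha<a+\epsilon$. For (ii), take $\alpha<1/c$. The total time is then $2^{\nu^{c\alpha+o(1)}}=2^{o(\nu)}$. ∎

The next theorem matches Theorem 1 with $g=\lceil m^\theta\rceil$. It and Theorem 5 also apply to bounded-error randomized algorithms.

**Theorem 4.** *Fix $\theta,\epsilon>0$ with $\theta+\epsilon<1$. Under the randomized ETH, SP-SMSP has no $m^{1-\theta-\epsilon}$-approximation that runs in time $2^{O(m^\theta)}$ times a polynomial in the input length.*

*Proof.* Put $\eta=\epsilon/8$ and $\alpha=1-\eta$. Apply Lemma 5 with the least even $q$ for which $m^{\theta+\epsilon/2}\ge R$. Then $q=\Theta(\log R)$ and $m^{\theta+\epsilon/2}=\Theta(R)$. With probability $1-o(1)$, (3) holds with gap at least

$$\frac{m^{1-2\eta}}{8R}\ \ge\ \frac{m^{1-\theta-3\epsilon/4}}{8}\ >\ m^{1-\theta-\epsilon}.$$

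By (4), $\log n=O(R^{1-\eta}\log^2R)$. Also $m^\theta=O(R^{\theta/(\theta+\epsilon/2)})$. Both quantities are $o(\nu)$, because $R=\nu^{1+o(1)}$. The algorithm would therefore decide 3SAT with bounded error in time $2^{o(\nu)}$. ∎

In the last two reductions, $m$ is polylogarithmic in $n$. The hardness persists with many more scenarios.

**Theorem 5.** *Fix $0<\epsilon<1$. Under the randomized ETH, SP-SMSP has no polynomial-time $m^{1-\epsilon}$-approximation, even on instances with $2^{\log^{1-\epsilon}n}\le m\le n$.*

*Proof.* Put $\eta=\epsilon/4$ and $\alpha=1-\eta$, and apply Lemma 5 with $q=2\lceil R^{1-\epsilon}\rceil$. Now $R=m^{o(1)}$. With probability $1-o(1)$, (3) therefore holds with gap at least $m^{1-\epsilon/2}/(8R)>m^{1-\epsilon}$.

Since $h=q/2$ and $\log m=\Theta(q)$, inequality (4) gives $m\le n$ and

$$\log n=O(R^{1-\eta}q^{\eta}\log R)=O(R^{1-\epsilon\eta}\log R)=o(\nu).$$

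In particular, $\log m\ge R^{1-\epsilon}\ge\log^{1-\epsilon}n$ for large $\nu$, so the instance lies in the stated range. A polynomial-time algorithm would decide 3SAT with bounded error in time $2^{o(\nu)}$. ∎

**Extensions.** Theorems 3–5 carry over, under the same assumptions, to the following problems on series-parallel graphs.

- *Directed paths.* Orient every edge from $s$ toward $t$. The simple $s$–$t$ paths do not change.
- *Robust two-stage paths*, in which the maximum second-stage cost replaces the expectation. This cannot lower the cost of any solution, and the solution in Lemma 1 pays nothing in the second stage.
- *Temporal Steiner network* [8] with $m$ demands, all between $s$ and $t$. Give the gates weight $0$ and the paid edges weight $N^{-T}$. At time $k$, the available edges are the paid edges and the gates open for $k$. Lemmas 1 and 2 apply unchanged. An infeasible instance is recognized directly, and cannot come from a coverable system.
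- *Two-stage minimum $s$–$t$ cut with scenario-dependent costs.* Exchange series and parallel compositions throughout $G$. By induction, an edge set separates the terminals of the new graph exactly when it contains an $s$–$t$ path of $G$. Theorem 1 carries over as well.

## 7. Conclusion

Under the ETH, removing the tree requirement raises the best deterministic polynomial-time ratio for stochastic metric shortest paths from polylogarithmic to nearly $m$, already on series-parallel graphs. Under the randomized ETH, solving groups of scenarios exactly gives the optimal exponent of $m$ for every time budget $2^{O(m^\theta)}$ with $0<\theta<1$.

Our reductions have subexponential size, so they do not establish NP-hardness. We leave open whether ratio $m^{1-\epsilon}$ is NP-hard on these graphs, or whether quasi-polynomial time allows a polynomially smaller ratio. We also leave open whether the lower bound extends to $m=n^{\Omega(1)}$.
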